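# The Exact Power Threshold for Secrecy at No Cost with a Helping Interferer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interferer can hide a wireless transmission from an eavesdropper, but it also disturbs the intended receiver. This paper determines when the protection costs no rate. The symmetric Gaussian wiretap channel with a helping interferer (WT-HI) is considered, with cross gain $\sqrt a$, average power constraints and weak secrecy. As the interferer's power grows, the scheme of Tang, Liu, Spasojević and Poor approaches the interference-free capacity $\frac12\log(1+P_1)$ if the transmit power satisfies $P_1\le a-1$. It is shown that no scheme extends this range when $a\le2$. When $a>2$, the exact range is $P_1\le\frac14(a+\sqrt{a^2-4})^2$, and the loss just beyond it is quadratic in the excess power. The lattice codes that attain this threshold also give the exact secrecy capacity in an explicit region of finite powers, including powers at which the earlier scheme is strictly suboptimal. No arithmetic condition on the gains is needed.

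## I. Introduction

A jamming signal reaches every receiver within range. A helper that jams an eavesdropper must therefore send something that conceals the message at one receiver and can be removed at the other. If both goals are met, a confidential message can be sent as fast as if neither the eavesdropper nor the helper were present. We ask exactly when this is possible.

The wiretap channel is due to Wyner [3]. Its general and Gaussian versions were solved in [4] and [5], and helpers that do not know the message appear in [6], [7]. Tang, Liu, Spasojević and Poor [1] let such a helper send a random codeword at a chosen rate. For the symmetric Gaussian channel with $a\ge1$, their power control caps the transmit power at $a-1$, so that the receiver can decode and cancel the interference. Their rate therefore never exceeds $\frac12\log a$. The journal version [2] treats unequal gains, gives upper bounds, and suggests that a strong helper can provide secrecy with no loss of rate.

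Later work showed that structured codes do better at high signal-to-noise ratio. He and Yener [8] obtained unbounded gains over Gaussian codebooks. Xie and Ulukus [9] found one half of a secure degree of freedom for almost all gains. Fritschek and Wunder [10] gave constant-gap results in certain ranges, and Chen and Geng [11] found the generalized degrees of freedom of the symmetric channel for almost all gains. Chen and Li [12] showed that a helper removes the secrecy penalty of the symmetric interference channel, also in generalized degrees of freedom. These approximations cannot distinguish a zero loss from a small positive one.

In this paper, we show that for the symmetric channel the loss vanishes with growing helper power if and only if $P_1\le P^\circ(a)$, where

$$
P^\circ(a)=\begin{cases}(a-1)^+ & \text{if } a\le 2,\\[2pt] \frac14\left(a+\sqrt{a^2-4}\right)^2 & \text{if } a>2.\end{cases}\tag{1}
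$$

For large $a$ this threshold is close to $a^2-2$, so the largest cost-free secrecy rate is about twice the limit found in [1]. We also find the threshold for unequal gains when $P_1\ge1$, and the secrecy capacity in a region of finite powers.

The coding schemes combine lattice alignment [8], dithered Gaussian shaping [13] and Costa's scaling [14]. Scaled lattices were used for multiple access in [15]. The converse uses Sato's coupling of noises [16], the pairing of a secrecy bound with a reliability bound [9], and the idea of Polyanskiy and Wu [17] of applying Talagrand's inequality to a nearly optimal code. Its main step shows that when $P_1>a-1$, a code with vanishing loss stays secret even if the eavesdropper's noise is almost entirely removed.

Section II gives the model. Sections III and IV prove achievable rates and upper bounds for general gains. Section V combines them for the symmetric channel. Section VI contains numerical examples, and Section VII concludes.

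## II. System Model

In a block of $n$ channel uses, the receiver and the eavesdropper observe

$$
Y_1=X_1+\sqrt b\,X_2+N_1,\qquad Y_2=\sqrt a\,X_1+X_2+N_2,
$$

where $a,b>0$ and $N_1,N_2$ are standard Gaussian vectors in $\mathbb R^n$. The channel is *symmetric* if $b=a$. The transmitter maps a uniform message $W$ stochastically to $X_1$. The helper's signal $X_2$ has an arbitrary distribution and is independent of $(W,X_1)$.

**All entropies, divergences and mutual informations are divided by $n$.** Likewise, $\|S\|^2=\mathsf E|S|^2/n$ and $\langle S,S'\rangle=\mathsf E[S\cdot S']/n$. Logarithms are natural, and $g(x)=\frac12\log(1+x)$. The symbol $G_t$ denotes an $\mathcal N(0,tI)$ vector independent of the variables already introduced.

The power constraints are $\|X_i\|^2\le P_i$, with $P_i>0$. The secrecy capacity $C_s(P_1,P_2)$ is the supremum of the rates at which the error probability and $I(W;Y_2)$ can both tend to zero. We write

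$$
C_\infty(P_1)=\lim_{P_2\to\infty}C_s(P_1,P_2)\le g(P_1),
$$

and say that *secrecy is free* if $C_\infty(P_1)=g(P_1)$. By [2, Theorem 3], the rate

$$
R^*=g(P_1)-g\!\left(\frac{aP_1}{1+P_2}\right)\tag{2}
$$

is achievable when $b\ge1+P_1$. Secrecy is therefore free in that case.

We use two standard facts.

*Converse.* By Fano's inequality, for every $R<C_s$ there is a code with

$$
I(W;Y_1)-I(W;Y_2)\ge R.\tag{3}
$$

Subtracting the means of the inputs changes no mutual information, so in converse proofs we take the inputs to be centered.

*Achievability.* Suppose that $(U,X_1)$ and $X_2$ are independent given $Q$ and satisfy the power constraints. Then, for any $n$,

$$
C_s\ge I(U;Y_1|Q)-I(U;Y_2|Q).\tag{4}
$$

Indeed, for a fixed value of $Q$ the helper can send independent blocks. This creates a memoryless wiretap channel on blocks, to which the wiretap coding theorem applies (see [4], and [20] for continuous alphabets). By Carathéodory's theorem, time sharing among finitely many values of $Q$ reproduces the average rate and powers. No shared randomness is needed.

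## III. Achievable Secrecy Rate

**Theorem 1.** *Let*

$$
u_0=(1+P_1)\sqrt{\frac{P_2}{P_1(1+P_1+bP_2)}},\qquad u_1=\frac{\sqrt a\,P_2}{1+P_2}.
$$

*i) For all gains and powers,*

$$
C_s\ge g(P_1)-g\!\left(\frac{aP_1}{1+P_2}+P_1\Big(1+\frac1{P_2}\Big)\big[(u_0-u_1)^+\big]^2\right).\tag{5}
$$

*In particular, $R^*$ is achievable if $u_0\le u_1$, that is, if*

$$
(1+P_1)^2(1+P_2)^2\le aP_1P_2(1+P_1+bP_2).\tag{6}
$$

*ii) The rate $R^*$ is also achievable if*

$$
(1+P_1)^2(1+P_2)^2\le bP_1P_2(1+aP_1+P_2).\tag{7}
$$

The proof uses a standard property of random lattices. For a lattice $\Lambda$, let $[x]$ be the class of $x$ in the torus $\mathbb R^n/\Lambda$.

**Lemma 1.** *For every $v>0$ there are lattices $\Lambda\subset\mathbb R^n$ such that, for all $t>0$,*

$$
h([G_t])=\tfrac12\log\big(2\pi e\min\{t,v\}\big)+o(1)\qquad(n\to\infty).
$$

*Proof.* Take covolume $\nu=(2\pi ev)^{n/2}$. If $\varphi_t$ is the density of $G_t$, then $[G_t]$ has density $f_t(x)=\sum_{\lambda\in\Lambda}\varphi_t(x+\lambda)\ge\varphi_t(x)$. Its entropy is thus at most $h(G_t)$, and also at most $\frac1n\log\nu$.

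By Siegel's mean value theorem [21], the average of $f_v(x)$ over random lattices of covolume $\nu$ is $\varphi_v(x)+1/\nu$. By Jensen's inequality, some lattice satisfies

$$
n\,h([G_v])\ge\log\nu-\mathsf E\log\left(1+e^{n/2-|G_v|^2/(2v)}\right)\ge\log\nu-\log2-\sqrt{n/2}.
$$

For $t>v$ we have $h([G_t])\ge h([G_v])$. For $t<v$,

$$
h([G_v])-h([G_t])=I(G_{v-t};[G_t+G_{v-t}])\le\tfrac12\log(v/t).\qquad\blacksquare
$$

Translations preserve entropy on the torus. Hence Lemma 1 also evaluates $h([\xi]\,|\,S)$ whenever $\xi$ is Gaussian with covariance $tI$ given $S$. We write $t=\operatorname{Var}(\xi|S)$.

*Proof of Theorem 1.* Let $X_i\sim\mathcal N(0,P_iI)$ be independent. We apply (4) and let $n\to\infty$.

i) Put $u=\max\{u_0,u_1\}$, $\xi=X_2/u$ and $v=P_1/(1+P_1)$. Take $U=X_1$ and $Q=([X_1],[\xi])$. The inputs are independent given $Q$, and

$$
I(X_1;Y_1|Q)=I(X_1;Y_1,[\xi])-I([X_1];Y_1,[\xi]).\tag{8}
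$$

Since $u\ge u_0$,

$$
\operatorname{Var}(\xi|Y_1)=\frac{P_2(1+P_1)}{u^2(1+P_1+bP_2)}\le v.
$$

Lemma 1 then gives $I(X_1;[\xi]\,|\,Y_1)=I(X_1;\xi|Y_1)+o(1)$. The first term on the right of (8) is therefore $I(X_1;Y_1,X_2)+o(1)=g(P_1)+o(1)$. The second is at most $I([X_1];X_1+N_1)$, which is $o(1)$ because $\operatorname{Var}(X_1|X_1+N_1)=v$.

Given $[X_1]$, the classes $[\xi]$ and $[X_1+\xi]$ determine each other. Thus

$$
\begin{aligned}
I(X_1;Y_2|Q)&=I\big(X_1;Y_2,[X_1+\xi]\,\big|\,[X_1]\big)\\
&\le I(X_1;Y_2,X_1+\xi)\\
&=I\big(X_1;(\sqrt a-u)X_1+N_2,\ uX_1+X_2\big)\\
&=g\big(P_1[(\sqrt a-u)^2+u^2/P_2]\big).
\end{aligned}
$$

The expression in square brackets equals $a/(1+P_2)+(1+1/P_2)(u-u_1)^2$. This proves (5).

ii) Put $\xi=\sqrt b\,P_1X_2/(1+P_1)$ and

$$
v=\operatorname{Var}(X_1|Y_2)=\frac{P_1(1+P_2)}{1+aP_1+P_2}.
$$

Take $U=[X_1]$ and $Q=[\xi]$. Since $\operatorname{Var}(X_1+\xi|Y_1)=P_1/(1+P_1)$,

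$$
I(U;Y_1|Q)=h([X_1])-h([X_1+\xi]\,|\,Y_1,Q)\ge\tfrac12\log\frac{v(1+P_1)}{P_1}-o(1)=R^*-o(1).
$$

Condition (7) says that $\operatorname{Var}(\xi|Y_2,X_1)\ge v$. By Lemma 1,

$$
I(U;Y_2|Q)\le I([X_1];Y_2)+I(X_1;[\xi]\,|\,Y_2)=o(1).\qquad\blacksquare
$$

*Remark 1.* The first scheme aligns the two signals at the eavesdropper. The second aligns the helper's signal with the transmitter's dummy randomness at the intended receiver.

*Remark 2.* Letting $P_2\to\infty$ in (5) gives

$$
g(P_1)-C_\infty(P_1)\le g\!\left(\frac1b\Big[\big(1+P_1-\sqrt{abP_1}\big)^+\Big]^2\right).\tag{9}
$$

## IV. Upper Bounds

### A. Two Comparisons of Additive Noises

In both lemmas, all vectors have finite second moments, and the noises $A$ and $B$ have finite differential entropy.

**Lemma 2.** *Let $(U,S)$ be independent of $B$, where $S$ and $B$ are centered, $\|S\|^2\le p$ and $\|B\|^2\le m$. For $0<\theta<1$, put $T=\theta B+G_{\theta(1-\theta)m}$. Then $\|T\|^2\le\theta m$ and*

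$$
I(U;S+T)-I(U;S+B)\le g\Big(\frac p{\theta m}\Big)-g\Big(\frac pm\Big)\le\frac12\log\frac1\theta .
$$

*Proof.* The power bound is immediate. The left side of the display is at most

$$
I(S;S+T|S+B)=h(S+T|S+B)-\tfrac12\log\big(2\pi e\,\theta(1-\theta)m\big).
$$

With $r=(p+\theta m)/(p+m)$,

$$
\|S+T-r(S+B)\|^2\le(1-r)^2p+(\theta-r)^2m+\theta(1-\theta)m=r(1-\theta)m.
$$

The Gaussian maximum entropy bound now gives $\frac12\log(r/\theta)$, which is the stated difference. Finally, $r\le1$. $\blacksquare$

**Lemma 3.** *Let $A$ be independent of $V$, with $\|A\|^2\le K$ and $h(A)\ge\frac12\log(2\pi eK)-\delta$. For $0<t<K$,*

$$
I(V;V+A)\le I(V;V+G_t)+\frac{K\delta}{K-t}.
$$

*Proof.* Talagrand's inequality [18] gives a coupling of $A$ with $G\sim\mathcal N(0,KI)$ such that

$$
\|A-G\|^2\le2K\,D(A\,\|\,G)\le2K\delta+\|A\|^2-K.
$$

Hence $\langle A,G\rangle\ge K(1-\delta)$. Take this pair independent of $V$, and let $T=(t/K)G+G_{t(K-t)/K}$. Then $T\sim\mathcal N(0,tI)$ and $\|A-T\|^2\le K-t+2t\delta$. By data processing,

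$$
h(A|T)\ge h(A)-I(G;T)\ge\tfrac12\log\big(2\pi e(K-t)\big)-\delta.
$$

Therefore

$$
\begin{aligned}
I(V;V+A)-I(V;V+T)&\le I(V;V+A|V+T)\\
&\le h(A-T)-h(A|T)\le\frac{t\delta}{K-t}+\delta.\qquad\blacksquare
\end{aligned}
$$

### B. A Lower Bound on the Cost of Secrecy

**Theorem 2.** *Let $b<1+P_1$, $c=\sqrt{ab}$ and $\delta=g(P_1)-C_s(P_1,P_2)$. There is a constant $M>0$, continuous in $(a,b,P_1)$ and independent of $P_2$, such that for every $\epsilon\in(0,1]$,*

$$
g(P_1)-g\big((c-1)^2P_1+\epsilon\big)\le M\delta/\epsilon.\tag{10}
$$

*If in addition $(c-1)P_1\ge1$, then*

$$
2g(P_1)-\tfrac12\log(c^2P_1+\epsilon)\le M\delta/\epsilon.\tag{11}
$$

*Proof.* It suffices to treat any $\delta>g(P_1)-C_s$. Fix a code satisfying (3) with $R=g(P_1)-\delta$. Write

$$
X=X_1,\quad V=\sqrt b\,X_2,\quad A=X+N_1,\quad S=cX+V,\quad Z_t=S+G_t .
$$

Then $Y_1=V+A$, and $Z_b$ is statistically equivalent to $\sqrt b\,Y_2$.

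For a random vector $F$, let $j_F(t)=I(F;F+G_t)$. As a function of $1/t$, this is nondecreasing, concave and zero at the origin [19]. The chain rule gives

$$
j_S(t)=j_V(t)+I(X;Z_t).\tag{12}
$$

*Step 1: The whole codeword is nearly secret.* We have

$$
I(W;Y_1)\le I(W;A)\le g(P_1)-I(X;A|W).
$$

Hence (3) implies $I(W;Y_2)+I(X;A|W)\le\delta$. It also implies

$$
g(P_1)-\delta\le I(X;Y_1)\le I(X;A)\le g(P_1).\tag{13}
$$

Put $\alpha=\max\{1,a\}$. Data processing and concavity give

$$
I(X;Y_2|W)\le I(X;\sqrt aX+N_2|W)\le\alpha I(X;A|W).
$$

Adding $I(W;Y_2)$, we obtain

$$
I(X;Z_t)\le I(X;Y_2)\le\alpha\delta\qquad\text{for } t\ge b.\tag{14}
$$

*Step 2: The information about $V$ is nearly constant over a range of noise levels.* Put

$$
K=1+P_1,\qquad\beta=\max\{1,b\},\qquad\tau=(\beta+K)/2 .
$$

By hypothesis, $\beta<\tau<K$. Independence of $X$ and $V$, together with (13), gives

$$
j_V(1)-I(V;Y_1)=I(X;V|Y_1)=I(X;A)-I(X;Y_1)\le\delta .
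$$

By (13), $A$ satisfies the assumptions of Lemma 3. Thus

$$
j_V(\beta)-j_V(\tau)\le j_V(1)-j_V(\tau)\le M_1\delta,\qquad M_1=1+\frac K{K-\tau}.\tag{15}
$$

*Step 3: Removing the eavesdropper's noise.* By (12), (14) and (15),

$$
j_S(\beta)-j_S(\tau)\le(M_1+\alpha)\delta .
$$

Concavity in $1/t$ extends this bound to the smaller noise level $\epsilon$:

$$
j_S(\epsilon)-j_S(\beta)\le\frac{\beta\tau}{\tau-\beta}\cdot\frac{(M_1+\alpha)\delta}{\epsilon}.
$$

Moreover, $j_S(\beta)\le j_V(\beta)+\alpha\delta\le j_V(1)+\alpha\delta$. With $M_2=\alpha+(M_1+\alpha)\beta\tau/(\tau-\beta)$, it follows that

$$
I(X;Z_\epsilon)\le j_S(\epsilon)-j_V(1)\le M_2\delta/\epsilon .\tag{16}
$$

We take $M=M_2+2$.

*Step 4: Proof of (10).* Since $h(Y_1|Z_\epsilon,X)\ge h(Y_1|Z_\epsilon,X,V)=h(N_1)$,

$$
I(X;Y_1)\le I(X;Z_\epsilon)+h(Y_1-Z_\epsilon)-h(N_1).
$$

The helper's signal cancels in $Y_1-Z_\epsilon$, whose power is at most $1+(c-1)^2P_1+\epsilon$. Now (10) follows from (13) and (16).

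*Step 5: Proof of (11).* Suppose that $c>1$, $t>0$ and $(c-1)P_1+t/c\ge1$. Apply Lemma 2 with $V$ as both the signal and the auxiliary variable, and with

$$
B=cX+G_t,\qquad m=c^2P_1+t,\qquad\theta=1/c .
$$

Since $h(T)\le\frac12\log(2\pi e\,\theta m)$, the lemma gives

$$
h(V+T)-h(V+B)+h(B)\le\tfrac12\log(2\pi e\,m).
$$

The vector $T$ equals $X$ plus independent Gaussian noise of variance $(c-1)P_1+t/c\ge1$. Consequently

$$
h(V+T)\ge h(Y_1)=I(X;Y_1)+j_V(1)+\tfrac12\log(2\pi e).
$$

Also, $h(V+B)-h(B)=j_S(t)-j_{cX}(t)$. Combining these relations,

$$
I(X;Y_1)+j_{cX}(t)\le\tfrac12\log(c^2P_1+t)+j_S(t)-j_V(1).\tag{17}
$$

If $(c-1)P_1\ge1$, we may set $t=\epsilon$. Since $\epsilon<c^2$, we have $j_{cX}(\epsilon)\ge I(X;A)$. Then (13) and (16) give (11). $\blacksquare$

*Remark 3.* Step 3 is what makes the bound exact. Using (17) at the actual noise level $t=b$ would leave $c^2P_1+b$ in place of $c^2P_1$.

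### C. Finite Helper Power

**Theorem 3.** *If $P_1\ge1$ and $1+P_2\ge25a/4$, then $C_s\le R^*$ for every $b$.*

*Proof.* For independent centered vectors $X$ and $V$, define

$$
\Psi(X,V)=h(X+G_1)+h(V+G_1)-h(X+V+G_1)-h(G_1).
$$

This equals $I(X;X+G_1)-I(X;X+V+G_1)$ and is symmetric in its arguments. The Appendix shows that

$$
\Psi(X,V)\le\tfrac12\log\tfrac53\qquad\text{if }\|X\|^2\le1\text{ and }\|V\|^2\le4.\tag{18}
$$

We reduce the theorem to (18) by two applications of Lemma 2.

First take $(U,S)=(W,X_1)$, $B=(X_2+N_2)/\sqrt a$, $m=(1+P_2)/a$ and $\theta=5/m\le4/5$. Then $T$ has the law of $V+G_1$, where $V=\theta B+G_{4-5\theta}$ and $\|V\|^2\le4$. Hence

$$
\begin{aligned}
I(W;Y_1)-I(W;Y_2)&\le I(W;X_1+G_1)-I(W;X_1+V+G_1)+g(P_1/5)-g(P_1/m)\\
&\le\Psi(X_1,V)+g(P_1/5)-g(P_1/m).
\end{aligned}
$$

The last step uses $I(X_1;X_1+G_1|W)\ge I(X_1;X_1+V+G_1|W)$.

Next, if $P_1>1$, take $U=S=V$, $B=X_1+G_1$, noise power bound $1+P_1$, and $\theta=2/(1+P_1)$. Now $T$ has the law of $X'+G_1$, where $X'=\theta X_1+G_{(1-\theta)^2}$ and $\|X'\|^2\le1$. Thus

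$$
\Psi(X_1,V)\le\Psi(X',V)+g(2)-g\Big(\frac4{1+P_1}\Big)\le\frac12\log\frac{5(1+P_1)}{5+P_1}.
$$

For $P_1=1$, this bound is (18) itself. Adding $g(P_1/5)-g(P_1/m)$ gives $R^*$. $\blacksquare$

## V. Symmetric Gaussian Channels

### A. The Power Threshold

**Theorem 4.** *Let $b=a$, and let $P^\circ(a)$ be given by (1).*

*i) For all $a>0$ and $P_1>0$, secrecy is free if and only if $P_1\le P^\circ(a)$.*

*ii) For each fixed $a>2$, as $P_1$ decreases to $P^\circ(a)$,*

$$
g(P_1)-C_\infty(P_1)=\Theta\big((P_1-P^\circ(a))^2\big).
$$

*Proof.* For $a\ge2$ and $P_1\ge1$, the condition $P_1\le P^\circ(a)$ is equivalent to

$$
(1+P_1)^2\le a^2P_1.\tag{19}
$$

For $a>2$, (19) holds strictly at $P_1=a-1$, so $P^\circ(a)>a-1>1$. Since $M$ does not depend on $P_2$, Theorem 2 remains valid with $\delta=g(P_1)-C_\infty(P_1)$.

i) If $P_1\le a-1$, secrecy is free by (2). If $a-1<P_1\le P^\circ(a)$, then $a>2$ and (19) holds, so secrecy is free by (9).

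Conversely, suppose that $\delta=0$ and $P_1>a-1$. Letting $\epsilon\to0$ in (10) gives $(a-1)^2\ge1$, and hence $a\ge2$. It follows that $P_1>1$ and $(a-1)P_1\ge1$. Letting $\epsilon\to0$ in (11) gives (19).

ii) The upper estimate follows from (9), because $1+P_1-a\sqrt{P_1}$ is smooth and vanishes at $P^\circ(a)$. For the lower estimate, let

$$
d=\tfrac12\log\frac{(1+P_1)^2}{a^2P_1}.
$$

This function of $P_1$ vanishes at $P^\circ(a)$ and has a positive derivative there. Since $a^2P_1\ge1$, (11) implies $d\le\epsilon/2+M\delta/\epsilon$. Close to the threshold we may take $\epsilon=d$, which gives $\delta\ge d^2/(2M)$. The constant $M$ stays bounded because $a<1+P^\circ(a)$. $\blacksquare$

*Remark 4.* The same proof settles unequal gains when $P_1\ge1$. Secrecy is then free if and only if

$$
b\ge\min\left\{1+P_1,\ \frac{(1+P_1)^2}{aP_1}\right\}.
$$

Sufficiency follows from (2) and (9). If $\delta=0$ and $b<1+P_1$, then (10) forces $c\ge2$, and (11) forces $(1+P_1)^2\le abP_1$.

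### B. Secrecy Capacity at Finite Powers

**Theorem 5.** *Let $b=a$, $P_1\ge1$ and $1+P_2\ge25a/4$. If*

$$
(1+P_1)^2(1+P_2)^2\le aP_1P_2\max\{1+P_1+aP_2,\ 1+aP_1+P_2\},
$$

*then*

$$
C_s(P_1,P_2)=\frac12\log\frac{(1+P_1)(1+P_2)}{1+aP_1+P_2}.
$$

*If moreover $P_1>a-1$, this is strictly larger than the power-controlled rate of [1].*

*Proof.* The formula is $R^*$, so it follows from Theorems 1 and 3. The displayed condition cannot hold for $a\le1$. For $P_1>a-1>0$, the rate of [1, Theorems 2 and 3] is $R^*$ evaluated at transmit power $a-1$. Since $1+P_2>a$, $R^*$ is strictly increasing in the transmit power. $\blacksquare$

*Remark 5.* If $1+P_2\ge25a/4$ and $(1+P_2)^2<a^2P_2$, Theorem 5 applies to all sufficiently large $P_1$. The secrecy capacity with unconstrained transmit power is then exactly $\frac12\log\frac{1+P_2}{a}$.

## VI. Numerical Examples

The table compares the power cap and limiting rate of [1] with the threshold and the largest free rate of Theorem 4. Rates in this section are in bits.

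| $a$ | $a-1$ | $P^\circ(a)$ | $\frac12\log_2a$ | $\frac12\log_2(1+P^\circ(a))$ |
|---|---|---|---|---|
| 1.5 | 0.5 | 0.5 | 0.292 | 0.292 |
| 2 | 1 | 1 | 0.500 | 0.500 |
| 3 | 2 | 6.85 | 0.792 | 1.487 |
| 10 | 9 | 97.99 | 1.661 | 3.315 |
| 100 | 99 | 9998.0 | 3.322 | 6.644 |

For finite powers, let $a=b=10$. At $(P_1,P_2)=(50,1000)$, condition (6) holds and the secrecy capacity is $2.544$, while the scheme of [1] achieves $1.599$. At $(P_1,P_2)=(1000,80)$, condition (7) holds and the corresponding values are $1.504$ and $1.122$.

## VII. Conclusions

For the symmetric Gaussian WT-HI, we have found every transmit power at which a helper of unlimited power provides secrecy with no loss of rate. The range given by the power control of [1] is exact for $a\le2$. For $a>2$, lattice alignment extends it to $P^\circ(a)$, and no code goes further.

The value of $C_\infty$ above the threshold is not determined here, nor is the threshold for unequal gains with $P_1<1$. The finite-power region in Theorem 5 is not claimed to be maximal.

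## Appendix: Proof of (18)

We use the score projection of Blachman [22]. Here the two smoothed vectors share their noise, and the resulting cross term is controlled by the Gaussian Poincaré inequality.

*Reduction to Fisher information.* For $S=X,\ V,\ X+V$, put $p_S=1,\ 4,\ 5$, respectively. Let $D_S$ be the divergence of $S+G_1$ from $\mathcal N(0,(p_S+1)I)$. Then

$$
h(S+G_1)=\tfrac12\log\big(2\pi e(p_S+1)\big)-D_S-\frac{p_S-\|S\|^2}{2(p_S+1)}.
$$

Since $\|X+V\|^2=\|X\|^2+\|V\|^2$,

$$
\Psi=\tfrac12\log\tfrac53+D_{X+V}-D_X-D_V-\frac{1-\|X\|^2}6-\frac{4-\|V\|^2}{60}.
$$

It is therefore enough to show that $D_{X+V}\le D_X+D_V$.

For $t\ge1$, use the same $G_t$ in all three sums. Let $\rho_S$ be the gradient of the log density of $S+G_t$, and define

$$
w_S=S+G_t+(p_S+t)\rho_S(S+G_t),\qquad\phi_S(t)=\|w_S\|^2 .
$$

With $J=\|\rho_S(S+G_t)\|^2$, the standard heat flow identities [23] are

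$$
\frac{d}{dt}h(S+G_t)=\frac J2,\qquad\frac{dJ}{dt}=-\frac1n\mathsf E|\nabla\rho_S|_F^2,\qquad\frac1n\mathsf E\operatorname{tr}\nabla\rho_S=-J,
$$

where $|\cdot|_F$ is the Frobenius norm. Integration by parts gives $\phi_S=\|S\|^2+t-2(p_S+t)+(p_S+t)^2J$. The divergence of $S+G_t$ from $\mathcal N(0,(p_S+t)I)$ tends to zero as $t\to\infty$. Hence

$$
D_S=\frac12\int_1^\infty\frac{\phi_S(t)}{(p_S+t)^2}\,dt,\qquad-\phi_S'(t)=\frac1n\mathsf E\big|I+(p_S+t)\nabla\rho_S\big|_F^2 .\tag{20}
$$

*The cross term.* Let $Z=X+V+G_t$. By independence, both $\rho_X(X+G_t)$ and $\rho_V(V+G_t)$ have conditional mean $\rho_{X+V}(Z)$ given $Z$. Also, $\mathsf E[G_t|Z]=-t\rho_{X+V}(Z)$. It follows that

$$
w_{X+V}=\mathsf E[w_X+w_V\,|\,Z].
$$

Put $\psi_S(t)=\|\mathsf E[w_S|G_t]\|^2$. Since $w_X$ and $w_V$ are independent given $G_t$,

$$
\phi_{X+V}\le\phi_X+\phi_V+2\sqrt{\psi_X\psi_V}\le\phi_X+\phi_V+\tfrac72\psi_X+\tfrac27\psi_V.\tag{21}
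$$

Jensen's inequality gives $\psi_S\le\phi_S$. Because $\mathsf Ew_S=0$, it also gives $\psi_S\le\|w_S-\mathsf E[w_S|S]\|^2$. For each value of $S$, apply the Gaussian Poincaré inequality $\operatorname{Var}f(G_t)\le t\,\mathsf E|\nabla f(G_t)|^2$ to every coordinate of $w_S$. By (20), this yields $\psi_S\le-t\phi_S'$. Thus

$$
\phi_S(t)\ge\psi_S(t),\qquad\phi_S(t)\ge\int_t^\infty\frac{\psi_S(s)}s\,ds.\tag{22}
$$

*Integration.* Let $\omega(t)=(5+t)^{-2}$. For $S=X,V$, let $\mu_S(t)=(p_S+t)^{-2}-\omega(t)>0$ and $\Gamma_S(t)=\int_1^t\mu_S$. Explicitly,

$$
\Gamma_X=\frac{(t-1)(t+7)}{3(t+1)(t+5)},\qquad\Gamma_V=\frac{(t-1)(t+10)}{30(t+4)(t+5)}.
$$

By (22) and Tonelli's theorem, for every $\eta\in[0,1]$,

$$
\int_1^\infty\mu_S\phi_S\,dt\ge\int_1^\infty\Big((1-\eta)\mu_S+\frac{\eta\,\Gamma_S}t\Big)\psi_S\,dt.\tag{23}
$$

Take $\eta=\frac12$ for $X$ and $\eta=\frac13$ for $V$. Direct expansion gives

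$$
\frac{\mu_X}2+\frac{\Gamma_X}{2t}-\frac72\omega=\frac{(t-1)(t+2)(t-5)^2+3(t-1)^2+12}{6t(t+1)^2(t+5)^2},
$$

$$
\frac{2\mu_V}3+\frac{\Gamma_V}{3t}-\frac27\omega=\frac{(t-1)\big[(t-5)^2(7t+23)+45t+945\big]+120}{630\,t(t+4)^2(t+5)^2}.
$$

Both expressions are positive for $t\ge1$. Multiplying (21) by $\omega$, integrating, and using (23), we obtain

$$
2D_{X+V}\le\int_1^\infty\big[(\omega+\mu_X)\phi_X+(\omega+\mu_V)\phi_V\big]dt=2D_X+2D_V.\qquad\blacksquare
$$
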